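\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\crefname{assumption}{Assumption}{Assumptions}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{{\rm op}}
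\newcommand{\NRM}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Meta-learning with fewer samples per task than the rank:\\
sharp task complexity and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $r$-dimensional subspace of $\R^d$ shared by $n$ noiseless regression tasks, when each task has $m<r$ samples and the optima have a known norm.
For $m=1$, Even and Massouli\'e showed that the rank-constrained empirical risk minimizer reaches squared error $\eps$ with $d\ln(d)e^{\cO(r/\eps)}$ tasks, and that it needs $e^{\Omega(r)}$ tasks.
We close this gap for every $m<r$. Up to factors polynomial in $r$ and logarithmic in the accuracy, the number of well-spread tasks needed to bring all minimizers within distance $s$ of the truth is $d/\P(\chi^2_{r-m}<s\chi^2_m)$. For $m=1$ this is $d(1+\eps^{-1/2})^{(r-1)/2}$.
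At fixed rank the error is of order $(d/n)^{2/(r-m)}$, and a semidefinite program attains this rate.

We then determine when another estimator can do better. With Gaussian inputs the rate is minimax if and only if $r-m\leq3$, and it is then faster than the parametric rate. The minimax rate is $\sqrt{d/(n\ln(n/d))}$ for $r-m=4$, and $\sqrt{d/n}$ beyond. If the inputs of a task are only known to be Gaussian with probability $1/2$, the rate $(d/n)^{2/(r-m)}$ is minimax for all $m<r$, and no estimator avoids the exponential cost.
\end{abstract}

\section{Introduction}

Users who each hold a handful of samples can learn together what none of them could learn alone, provided that their tasks have something in common. A standard model of this common part is a low-dimensional subspace that contains the optimal parameters of all tasks. Once the subspace is known, a new user needs a number of samples proportional to its dimension $r$, whatever the ambient dimension $d$. We are interested in the situation where the training users have fewer than $r$ samples each. None of them could then identify its own parameter, even if the subspace were revealed.

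Formally, task $i\in[n]$ has an optimum, or \emph{local head}, $w_i^\star\in\R^d$. It holds $m$ inputs, which form the rows of $X_i\in\R^{m\times d}$, and the labels $y_i=X_iw_i^\star$. The empirical risk of $W=(w_1|\ldots|w_n)$ is
\[
\cL(W)=\frac1{2nm}\sum_{i=1}^n\NRM{X_iw_i-y_i}^2\,.
\]
\citet{EM} study the rank-constrained estimator
\begin{equation}\label{eq:erm}
\hat W\in\argmin\Big\{\cL(W)\,\Big|\,\rank(W)\leq r\,,\ \max_{i\in[n]}\NRM{w_i}\leq B\Big\}\,.
\end{equation}
Its definition makes sense for any loss and uses no knowledge of the input distribution. They prove near-optimal guarantees for general convex losses when $m\gg r$.

They also make a surprising observation about $m=1$. Any subspace then fits the labels, yet the bound on the norms makes \eqref{eq:erm} consistent. With Gaussian inputs and well-spread heads of norm $B$, their Theorem~3 gives squared subspace error $\eps$ from $d\ln(d)e^{\cO(r/\eps)}$ tasks. Their Proposition~2 shows that $e^{\Omega(r)}$ tasks are needed. This lower bound involves neither $d$ nor $\eps$, and it concerns one estimator. We answer the two questions that it leaves: \emph{how many tasks does \eqref{eq:erm} need, and when can another estimator do better?}

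\begin{example}
The answers do not depend on the quadratic loss. Consider a noiseless generalized linear model $y=\Phi'(\ip{w_i^\star}{x})$ with $\Phi$ differentiable and strictly convex, fitted with the loss $\Phi(\ip wx)-y\ip wx$. The label determines $\ip{w_i^\star}{x}$, and the loss is minimal exactly when $\ip wx=\ip{w_i^\star}x$. The statistical experiment and the solutions of \eqref{eq:erm} are thus the same as above.
\end{example}

\subsection{Related works}

\paragraph{Meta-learning of linear representations.}
For Gaussian inputs, moment estimators recover the subspace from $\tilde\cO(r^2d)$ tasks, even with one or two samples per task \citep{TJJ,DFHT}. \citet{NSXY} and \citet{CCK} obtain minimax rates for noisy labels, with a sharp dependence on the geometry of the heads. At fixed $r$ and $m$, these rates are of the parametric order $\sqrt{d/n}$.

The closest minimax result is that of \citet{YW}, who treat Gaussian random heads at every noise level. As the noise vanishes, their root mean squared risk is of order $d/n$ if $m=r$, $\sqrt{d/(n\ln(n/d))}$ if $m=r-1$, and $\sqrt{d/n}$ if $m\leq r-2$. In the model of \citet{EM} the heads are deterministic and their norm is known. We show that the logarithmic case then moves from $m=r-1$ to $m=r-4$, and that three polynomially faster rates appear below the rank.

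\paragraph{Learning from non-realizable tasks.}
The notion of an admissible subspace is due to \citet{EM}, as is the idea of computing the probability that one task rejects a fixed subspace. For halfspaces, \citet{ABBSSU} learn a representation from $r+2$ samples per task by counting non-realizable tasks, and they bound the complexity of this criterion through sign patterns of polynomials. Our \Cref{thm:upper} uses the same counting method.

\Cref{thm:lower} concerns a random non-convex feasibility problem in which each constraint is rarely violated. For the negative perceptron, \citet{MZZ} showed that a convex surrogate satisfies about $d/p$ constraints of violation probability $p$. We follow this principle, with a surrogate adapted to matrix constraints and the theorem of \citet{Gordon}.

\paragraph{Non-regular and semi-random models.}
If a density behaves like $u^{a-1}$ at distance $u$ from an endpoint, that endpoint can be estimated at rate $n^{-1/a}$ for $a<2$, and at rate $(n\ln n)^{-1/2}$ for $a=2$ \citep{IH,Smith}. Our rates are a high-dimensional form of this phenomenon, with $a=(r-m)/2$ and one nuisance vector per task. Our second model of inputs is semi-random in the spirit of \citet{BS}. Such models are known to shift statistical thresholds \citep{MPW}. The two-point construction that we use for it adapts a standard argument for contamination models \citep[see][]{CGR}, with the added requirement that all labels remain correct.

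\paragraph{Convex relaxations.}
\citet{BKF} and \citet{EM} relax the rank of $W$ to its nuclear norm. We instead relax the projector on the subspace to the convex hull of the rank-$r$ projectors, as is done in sparse PCA \citep{VCLR}. Our analysis uses an $\ell^1$ lower bound of the kind familiar from phase retrieval \citep{CL}.

\subsection{Our contributions and outline of the paper}

\Cref{sec:setting} gives the assumptions. In \Cref{sec:erm} we determine the number of tasks needed by \eqref{eq:erm}, for all $m<r$ and all accuracies, with the exact constant in the exponent. In \Cref{sec:sdp} we find its error at fixed rank up to constants, and we attain it with a semidefinite program. \Cref{sec:minimax} gives the minimax rates, first for Gaussian inputs and then for semi-random inputs. Complete proofs are in the appendices.

\section{Setting, assumptions and notations}\label{sec:setting}

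\paragraph{Notations.}
A \emph{frame} is a matrix $U\in\R^{d\times r}$ with orthonormal columns, and we identify it with its span. The distance between two frames is the root mean square of the sines of their principal angles,
\[
\rho(U,U')=\frac{\dist_F(U,U')}{\sqrt r}=\frac{\NRM{UU^\top-U'U'^\top}_F}{\sqrt{2r}}\in[0,1]\,.
\]
The accuracy $\eps$ of \citet{EM} is a bound on $\rho^2$. We write $\cB_r$ for the unit ball of $\R^r$, $\gamma$ for the standard Gaussian law on $\R^{m\times d}$, and $x^+,x^-$ for the positive and negative parts of $x$. For a sine $s\in[0,1]$, the cosine is $\bar s=\sqrt{1-s^2}$. The letters $c,C$ denote positive absolute constants. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $r$ and on the parameter $\lambda$ below.

\subsection{Main assumptions}

Throughout, $1\leq m<r$, $d\geq4r$, and
\[
k=r-m\,.
\]
The matrices $X_1,\ldots,X_n$ are independent, and by scaling we take $B=1$. The first two assumptions are those of \citet[Section~3.3]{EM}.

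\begin{assumption}[Heads]\label{hyp:heads}
The $w_i^\star$ are unit vectors in the span of a frame $U^\star$, and $\frac1n\sum_iw_i^\star w_i^{\star\top}\succeq\frac\lambda rU^\star U^{\star\top}$ for some $\lambda\in(0,1]$.
\end{assumption}

\begin{assumption}[Gaussian inputs]\label{hyp:gauss}
Each $X_i$ has law $\gamma$.
\end{assumption}

\begin{assumption}[Semi-random inputs]\label{hyp:semi}
Each $X_i$ has law $\frac12\gamma+\frac12\nu_i$, where $\nu_i$ is an arbitrary and unknown probability measure.
\end{assumption}

\Cref{hyp:semi} is weaker than \Cref{hyp:gauss}. It keeps the labels exact, and it keeps the population risk of each task $\frac12$-strongly convex. If $m>1$, it does not require the rows of $X_i$ to be independent under $\nu_i$.

Independent heads drawn uniformly from the unit sphere of $U^\star$ satisfy \Cref{hyp:heads} with probability at least $0.9$ as soon as $n\geq Cr/(1-\lambda)^2$. For this fact and the other standard concentration bounds used below, see \citet{V}.

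\subsection{Admissible subspaces and minimax baselines}

\begin{definition}
A frame $U$ is \emph{admissible} for $(X,y)$ if $y\in XU\cB_r$. Otherwise, the task \emph{rejects} $U$.
\end{definition}

By convex separation, admissibility means that $\ip\alpha y\leq\NRM{U^\top X^\top\alpha}$ for all $\alpha\in\R^m$, that is,
\begin{equation}\label{eq:lmi}
yy^\top\preceq XUU^\top X^\top\,.
\end{equation}
The minimum in \eqref{eq:erm} is zero. Hence a frame is admissible for all tasks exactly when it contains the image of a solution of \eqref{eq:erm}. Like \citet{EM}, we ask for guarantees that hold for every solution, and we study
\[
\cE_n=\sup\big\{\rho(U,U^\star)\,\big|\,U\text{ is admissible for all }n\text{ tasks}\big\}\,.
\]
The baselines are the minimax errors $\cR_n^{\rm Gauss}$ and $\cR_n^{\rm semi}$. Each is the infimum of the $s$ for which some estimator $\hat U$, possibly randomized, satisfies $\P(\rho(\hat U,U^\star)>s)\leq1/4$ on all instances. The instances range over \Cref{hyp:heads,hyp:gauss} for the first, and over \Cref{hyp:heads,hyp:semi} for the second.

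\section{Sharp statistical bounds on the rank-constrained estimator}\label{sec:erm}

The behavior of $\cE_n$ is described by the function
\begin{equation}\label{eq:q}
q(s)=\P\big(\chi^2_k<s\chi^2_m\big)=\P\Big({\rm Beta}\big(\tfrac k2,\tfrac m2\big)<\tfrac s{1+s}\Big)\,,
\end{equation}
where the two chi-squared variables are independent.

\subsection{Matching lower and upper bounds}

\begin{theorem}\label{thm:lower}
Suppose that \Cref{hyp:heads,hyp:gauss} hold, and let $s\in(0,1]$. With probability at least
\[
1-Cr^5\,\frac{n\,q(s)}d\,,
\]
there is a frame that is admissible for all tasks and whose principal angles with $U^\star$ all have sine at least $s$. On this event, $\cE_n\geq s$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that \Cref{hyp:heads,hyp:semi} hold, and let $s\in(0,1]$. If
\[
\frac{n\,q(\sqrt\lambda\,s)}d\geq\frac{Cr^4}\lambda\ln\Big(e+\frac{rn}d\Big)\,,
\]
then $\cE_n\leq s$ with probability at least $1-e^{-rd}$.
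\end{theorem}

For well-spread heads, the error is therefore the quantile of $\chi^2_{r-m}/\chi^2_m$ at a level equal to $d/n$, up to a polynomial in $r$ and a logarithm. We have not optimized the polynomial. It has no effect on the following exponents and limits.

\begin{corollary}\label{cor:curve}
Suppose that \Cref{hyp:heads,hyp:gauss} hold with $\lambda\geq1-1/r$.
\begin{enumerate}
\item Let $m=1$ and $\eps\in(0,1)$. Up to a factor $r^{C}\ln(2/\eps)$, the transition from $\cE_n^2\geq\eps$ to $\cE_n^2\leq\eps$ takes place at
\[
n=d\,\big(1+\eps^{-1/2}\big)^{(r-1)/2}\,.
\]
Solutions orthogonal to $U^\star$ exist with probability at least $0.9$ if $n\leq cd\,2^{r/2}/r^5$.
\item Let $r\to\infty$ with $m/r\to a\in[0,1)$, $n\geq r^5d$ and $\frac1r\ln(n/d)\to\beta\in[0,\infty)$. Then $\cE_n\to\min(1,s_\beta)$ in probability. Here $s_0=(1-a)/a\in(0,\infty]$, and for $\beta>0$, $s_\beta$ is the unique solution in $(0,s_0)$ of
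\begin{equation}\label{eq:ldp}
(1-a)\ln\frac{(1-a)(1+s)}s+a\ln\big(a(1+s)\big)=2\beta\,,
\end{equation}
with the convention $0\ln0=0$.
\end{enumerate}
\end{corollary}

The first item replaces the exponent $r/\eps$ of \citet{EM} by one that is asymptotic to $\frac{r-1}4\ln(1/\eps)$ as $\eps\to0$. It also shows that the dimension multiplies the exponential.

The second item reveals a plateau. From polynomially many to subexponentially many tasks, the error stays at $\min(1,(r-m)/m)$. In particular, the failure by orthogonal solutions found by \citet{EM} extends up to $m=r/2$ and stops there.

\begin{proof}[Proof sketch for \Cref{thm:lower,thm:upper}]
If a unit vector $w$ is at distance $s$ from $U$, then $UU^\top-ww^\top$ has $r-1$ eigenvalues equal to $1$ and two eigenvalues $\pm s$. Together with \eqref{eq:lmi}, this shows that one task rejects $U$ with probability close to $q(s)$. Counting sign patterns then gives \Cref{thm:upper}.

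A frame fixed in advance survives only about $1/q(s)$ tasks. To gain the factor $d$, we start from such a frame and add a small correction along unused coordinates. Each task that rejects the initial frame imposes linear equations on the correction. Every other task imposes two-sided linear inequalities, whose width is its margin. Few margins are small, so this convex system has a short solution even though it has far more than $d$ constraints.
\end{proof}

\subsection{Heads inside the ball}

Knowing the norms exactly matters for the rate, but not for consistency. Let $\tilde q(t)=\P(\chi^2_{k+1}<t\chi^2_m)$.

\begin{proposition}\label{prop:ball}
Replace $\NRM{w_i^\star}=1$ by $\NRM{w_i^\star}\leq1$ in \Cref{hyp:heads}. Then \Cref{thm:lower} is unchanged, and \Cref{thm:upper} holds with $\tilde q(\lambda s^2)$ in place of $q(\sqrt\lambda s)$. If moreover the inputs are Gaussian and $\NRM{w_i^\star}^2\leq1-\delta$ for all $i$, then $\P(\cE_n\geq s)\geq1-n\tilde q(s^2/\delta^2)$.
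\end{proposition}

Thus, for fixed $r$, $d$ and $\delta>0$, a loose bound on the norms gives the rate $n^{-1/(k+1)}$, up to a logarithm.

\section{Semidefinite relaxation}\label{sec:sdp}

Condition \eqref{eq:lmi} is linear in the projector $UU^\top$. This suggests looking for a symmetric matrix $P\in\R^{d\times d}$ such that
\begin{equation}\label{eq:sdp}
0\preceq P\preceq I_d\,,\qquad\Tr P=r\,,\qquad y_iy_i^\top\preceq X_iPX_i^\top\quad\text{for all }i\in[n]\,.
\end{equation}
This is a semidefinite feasibility problem. The projector on any frame that is admissible for all tasks solves it, and in particular $P^\star=U^\star U^{\star\top}$ does.

\begin{theorem}\label{thm:sdp}
Suppose that \Cref{hyp:heads,hyp:semi} hold. With probability at least $1-e^{-d}$, every solution of \eqref{eq:sdp} satisfies
\[
\NRM{P-P^\star}_F\lesssim(d/n)^{2/k}\,.
\]
\end{theorem}

The projector on the top $r$ eigenvectors of $P$ is a nearest rank-$r$ projector to $P$, so it obeys the same bound up to a factor $2$. Since $q(s)\asymp s^{k/2}$ on $(0,1]$, \Cref{thm:lower,thm:sdp} also give the error of \eqref{eq:erm} without any logarithm.

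\begin{corollary}\label{cor:fixed}
Under \Cref{hyp:heads,hyp:gauss}, if $n\geq d$ then $\cE_n\asymp(d/n)^{2/k}$ with probability at least $0.9$.
\end{corollary}

\section{Lower bounds for all estimators}\label{sec:minimax}

\subsection{Gaussian inputs: a transition at four missing samples}

\begin{theorem}\label{thm:gauss}
For each $r$ and $\lambda\in(0,1)$ there is $C_{r,\lambda}$ such that, for all $n\geq C_{r,\lambda}d$,
\[
\cR_n^{\rm Gauss}\asymp
\begin{cases}
(d/n)^{2/k}&\text{if }k\in\{1,2,3\}\,,\\[2pt]
\sqrt{d/(n\ln(n/d))}&\text{if }k=4\,,\\[2pt]
\sqrt{d/n}&\text{if }k\geq5\,.
\end{cases}
\]
\end{theorem}

By \Cref{cor:fixed}, the estimator \eqref{eq:erm} has the minimax rate if and only if $m\geq r-3$. With a single sample per task, subspaces of dimension $2$, $3$ and $4$ are recovered at the rates $(d/n)^2$, $d/n$ and $(d/n)^{2/3}$, and no estimator is faster.

The transition has a simple explanation. For a uniform head, the label vector has a density on the ellipsoid $XU^\star\cB_r$ that behaves like $u^{k/2-1}$ at distance $u$ from the boundary. The estimator \eqref{eq:erm} uses only the position of this boundary. For $k\leq3$ the boundary carries most of the information, and for $k\geq4$ the shape of the density carries more.

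\subsection{Semi-random inputs: the exponential cost is unavoidable}

Using the shape of the density requires knowing the law of the inputs. Without that knowledge, little can be gained over \eqref{eq:erm}.

\begin{theorem}\label{thm:semi}
Let $\lambda\in(0,1)$.
\begin{enumerate}
\item If $s\in(0,1]$ and $Cr/(1-\lambda)^2\leq n\leq1/(10q(s))$, then $\cR_n^{\rm semi}\geq s/2$. For $m=1$, this remains true if the inputs are also required to be sub-Gaussian with parameter $C$.
\item For every $k\geq1$ and all $n\geq C_{r,\lambda}d$, we have $\cR_n^{\rm semi}\asymp(d/n)^{2/k}$.
\end{enumerate}
\end{theorem}

The first item involves the same function $q$ as \Cref{thm:upper}. The two bounds differ by a factor $2/\sqrt\lambda$ in the accuracy, and by a factor $d\,{\rm poly}(r)/\lambda$ and a logarithm in the number of tasks. The second item recovers the factor $d$ at fixed rank.

For $m=1$, every estimator thus has error at least $1/2$ until $n$ reaches $c2^{r/2}$. The hard instances satisfy the conditions of \citet{EM} on strong convexity, smoothness of the risks, noise at the optimum and Hessian concentration, all with absolute constants.

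\section*{Conclusion and extensions}

With fewer samples per task than the rank, the error of the rank-constrained estimator is a quantile of a ratio of two chi-squared variables. For Gaussian inputs, its rate can be improved exactly when at least four samples are missing. For semi-random inputs, its rate cannot be improved.

Our results assume noiseless labels, and the rates faster than $\sqrt{d/n}$ rely on the norm of the heads being known. It would be interesting to describe how these rates turn into the parametric one as a small noise is added. The exact power of $r$ in \Cref{thm:lower,thm:upper} is also open, and so is the exact minimax exponent for semi-random inputs when $r$ grows.

\newpage
\appendix

\section{Proofs of \texorpdfstring{\Cref{sec:erm}}{Section 3}}

\subsection{The probability that one task rejects a frame}

Let $F$ be the distribution function of $\chi^2_k$, so that $q(s)=\E F(sR)$ with $R\sim\chi^2_m$. We use the following fact \citep[Theorem~3.2.12]{Muirhead}. If $S$ is a standard $m\times m$ Wishart matrix with $\nu\geq m$ degrees of freedom and $b\neq0$ is fixed, then
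\begin{equation}\label{eq:wishart}
\NRM b^2/(b^\top S^{-1}b)\sim\chi^2_{\nu-m+1}\,.
\end{equation}

\begin{lemma}\label{lem:q}
Let $s>0$.
\begin{enumerate}
\item For $t\geq1$, $F(ts)\leq t^{k/2}F(s)$ and $q(ts)\leq t^{k/2}q(s)$. Moreover, $\E[RF(sR)]\leq rq(s)$.
\item Let $S$ be Wishart with $r-1$ degrees of freedom, and let $b\sim\cN(0,I_m)$ be independent of $S$. Then
\[
\P(S\not\succeq sbb^\top\mid b)=F(s\NRM b^2)\,,\qquad F(s)\leq\P(\lambda_{\min}(S)<s)\leq4q(s)\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The ratio $F(x)/x^{k/2}$ is proportional to $\int_0^1u^{k/2-1}e^{-xu/2}du$, so it is nonincreasing. This gives the two scaling inequalities. Tilting the law of $R$ by $R^{k/2}$ gives the law $\chi^2_r$, whose mean is $r$. Under this law, $R$ and the nonincreasing function $F(sR)/R^{k/2}$ are negatively correlated, which gives the third inequality.

We have $S\succeq sbb^\top$ if and only if $s\,b^\top S^{-1}b\leq1$, so the identity follows from \eqref{eq:wishart}. The lower bound follows from \eqref{eq:wishart} and $\lambda_{\min}(S)\leq1/(S^{-1})_{11}$. Finally, let $\alpha$ be a unit eigenvector for $\lambda_{\min}(S)$. If $\lambda_{\min}(S)<s$ and $\ip\alpha b^2\geq1$, then $S\not\succeq sbb^\top$. Given $S$, the event $\ip\alpha b^2\geq1$ has probability more than $1/4$.
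\end{proof}

Let $w$ be a unit vector at distance $s>0$ from a frame $U$. Let $u$ be a unit vector of $U$ with $UU^\top w=\bar su$, and let $\theta\geq1$. The matrix $UU^\top-\theta ww^\top$ is the sum of a projector of rank $r-1$ and of $uu^\top-\theta ww^\top$, and these act on orthogonal subspaces. On the plane spanned by $u$ and $w$, the second term has determinant $-\theta s^2$, so its eigenvalues are $\mu'>0>-\mu$. If $\theta=1$ its trace vanishes, and $\mu=\mu'=s$. By Weyl's inequality, $\mu\leq s+\theta-1$ in general. For $X\sim\gamma$ we obtain
\begin{equation}\label{eq:decomp}
X(UU^\top-\theta ww^\top)X^\top=S+\mu'b'b'^\top-\mu bb^\top\,.
\end{equation}
Here $S$ is Wishart with $r-1$ degrees of freedom, the vectors $b,b'\sim\cN(0,I_m)$ are the images under $X$ of an orthonormal basis of the plane, and $S,b,b'$ are independent.

\begin{lemma}\label{lem:one}
The probability $p$ that $(X,Xw)$ rejects $U$ satisfies $cq(s)/r\leq p\leq q(s)$.
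\end{lemma}

\begin{proof}
Take $\theta=1$ in \eqref{eq:decomp}. Dropping $sb'b'^\top$ and applying \Cref{lem:q} gives the upper bound.

For the lower bound, condition on $b$ and rotate $\R^m$ so that $b=\sqrt Re_1$. Write $S=\Gamma\Gamma^\top$ with $\Gamma\in\R^{m\times(r-1)}$ standard Gaussian. Let $\hat\beta$ be the least squares coefficients of the first row of $\Gamma$ on the other rows, and let $\alpha=(1,-\hat\beta)$. If $m=1$, take $\alpha=1$. The residual sum of squares $Z=\alpha^\top S\alpha$ has law $\chi^2_k$ and is independent of $\hat\beta$. By \eqref{eq:wishart}, $\NRM{\hat\beta}^2$ is distributed as $\chi^2_{m-1}/\chi^2_{k+1}$, so $\NRM\alpha^2\leq Cm$ with probability at least $1/2$. Hence $N=\ip\alpha{b'}^2$ satisfies
\[
\P\big(N\leq1/(8k)\big)\geq c/\sqrt{km}\geq c/r\,.
\]
The variables $Z,R,N$ are independent, and the task rejects $U$ if $Z<s(R-N)$. Therefore
\[
p\geq\frac cr\,\E\Big[F\big((1-\tfrac1{2k})sR\big)\one_{R\geq1/4}\Big]\geq\frac cr\,(1-\tfrac1{2k})^{k/2}\,\P(R\geq1/4)\,q(s)\,.
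\]
The last step uses \Cref{lem:q} and the positive correlation of two nondecreasing functions of $R$. The two middle factors are each at least $1/2$.
\end{proof}

\subsection{A feasibility lemma}

\begin{lemma}\label{lem:gordon}
Let $H\in\R^{N\times D}$ be standard Gaussian, and fix $a\in\R^N$, $t\in[0,\infty)^N$ and $\eta>0$. Suppose that, with $g\sim\cN(0,1)$,
\[
\NRM a^2\leq\frac{\eta^2D}{100}\,,\qquad\sum_{j=1}^N\E\big[\big((|g|-t_j/\eta)^+\big)^2\big]\leq\frac D{100}\,.
\]
With probability at least $1-e^{-D/13}$, some $x\in\eta\cB_D$ satisfies $|(Hx)_j-a_j|\leq t_j$ for all $j$.
\end{lemma}

\begin{proof}
If there is no such $x$, we can separate $\eta H\cB_D$ from the box. This gives a unit vector $\alpha$ with
\[
\eta\NRM{H^\top\alpha}<\ip\alpha a-\sum_jt_j|\alpha_j|\,.
\]
Then $\NRM{H^\top\alpha}<\sqrt D/10$, and $\alpha$ belongs to the deterministic set $T$ of unit vectors that satisfy $\sum_jt_j|\alpha_j|\leq\ip\alpha a$. For $\alpha\in T$ and $\xi\sim\cN(0,I_N)$,
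\[
\ip\xi\alpha\leq\sum_j(|\xi_j|-t_j/\eta)^+|\alpha_j|+\NRM a/\eta\,.
\]
By the Cauchy--Schwarz and Jensen inequalities, $\E\sup_{\alpha\in T}\ip\xi\alpha\leq\sqrt D/5$. The theorem of \citet{Gordon} states that, for a nonempty closed subset $T$ of the sphere and $u>0$,
\[
\P\Big(\min_{\alpha\in T}\NRM{H^\top\alpha}\leq\frac D{\sqrt{D+1}}-\E\sup_{\alpha\in T}\ip\xi\alpha-u\Big)\leq e^{-u^2/2}\,.
\]
Since $D/\sqrt{D+1}\geq0.7\sqrt D$, the choice $u=0.4\sqrt D$ proves the lemma.
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{thm:lower}}{Theorem 1}}

\paragraph{The candidate subspaces.}
Let $V$ be a frame orthogonal to $U^\star$, and let $U_0=\bar sU^\star+sV$. Every head is at distance $s$ from $U_0$. Let the columns of $V'\in\R^{d\times D}$ be an orthonormal basis of the orthogonal complement of $U^\star$ and $V$, where $D=d-2r\geq d/2$. Set
\[
\kappa=s/k\,,\qquad\eta=\kappa/r\,,\qquad A_i=X_iU_0\,,\qquad H_i=X_iV'\,,\qquad z_i=\sqrt{1+\kappa^2}\,y_i\,.
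\]
The matrices $H_i$ are independent of all the pairs $(A_j,z_j)$.

We consider the span of $U_0+V'Y$, where the columns of $Y\in\R^{D\times r}$ have norm at most $\eta$. For all $v\in\R^r$,
\[
\NRM v\leq\NRM{(U_0+V'Y)v}\leq\sqrt{1+\kappa^2}\,\NRM v\,.
\]
For a unit vector $w$ of $U^\star$ we have $\ip w{(U_0+V'Y)v}\leq\bar s\NRM v$. By the left inequality, the span therefore has dimension $r$, and all its principal angles with $U^\star$ have sine at least $s$. By the right inequality, it is admissible for all tasks as soon as
\begin{equation}\label{eq:goal}
z_i\in(A_i+H_iY)\cB_r\qquad\text{for all }i\,.
\end{equation}

\paragraph{A convex sufficient condition.}
Define the margin of task $i$ by
\[
\tau_i=\min_{\NRM\alpha=1}\big(\NRM{A_i^\top\alpha}-\ip\alpha{z_i}\big)\,.
\]
If $\tau_i\geq0$, set $M_i=0$. In this case $z_i\in(A_i+E)\cB_r$ whenever $\NRM E_\op\leq\tau_i$.

If $\tau_i<0$, then $z_i$ is at distance $\tau_i^-$ from $A_i\cB_r$. Since $A_i$ is almost surely surjective, the nearest point is $A_iv$ for a unit vector $v$. Set $M_i=(z_i-A_iv)v^\top$, so that $(A_i+M_i)v=z_i$.

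In both cases $\NRM{M_i}_F=\tau_i^-$. Since $\sqrt{mr}\leq r$, condition \eqref{eq:goal} holds if
\begin{equation}\label{eq:box}
|(H_iY-M_i)_{jl}|\leq\tau_i^+/r\qquad\text{for all }i\in[n],\ j\in[m],\ l\in[r]\,.
\end{equation}

\paragraph{The law of the margins.}
We drop the index $i$ and prove that
\begin{equation}\label{eq:margins}
\P(\tau<t)\leq9q(s)e^{2t/\kappa}\quad\text{for all }t\geq0\,,\qquad\E[(\tau^-)^2]\leq14rs^2q(s)\,.
\end{equation}
If $\tau<t$, some unit vector $\alpha$ satisfies
\[
\NRM{A^\top\alpha}^2<(\ip\alpha z+t)^2\leq(1+t)\ip\alpha z^2+t+t^2\,.
\]
By \eqref{eq:decomp} with $\theta=(1+t)(1+\kappa^2)$, this implies $S\not\succeq\mu bb^\top+(t+t^2)I_m$. Put $x=\mu+t+t^2$, so that $x\leq s+\kappa+3t+t^2$. The matrix $\mu bb^\top+(t+t^2)I_m$ is a convex combination of $xbb^\top$ and $xI_m$, so $S$ fails to dominate one of these two. By \Cref{lem:q}, $\P(\tau<t)\leq5q(x)$. Since $x\leq se^{1/k+3t/s}$, the scaling inequality gives the first bound in \eqref{eq:margins}.

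For the second bound, take $t=0$ and let $u$ be the unit vector used in \eqref{eq:decomp}. Since $Xu\in A\cB_r$, we have $\tau^-\leq\NRM{X(\sqrt{1+\kappa^2}\,w-u)}$. The vector $\sqrt{1+\kappa^2}\,w-u$ lies in the plane of $u$ and $w$, and its norm is at most $\kappa^2/2+\sqrt2s\leq2s$. Thus
\[
(\tau^-)^2\leq4s^2\big(\NRM b^2+\NRM{b'}^2\big)\one\{S\not\succeq\mu bb^\top\}\,,\qquad\mu\leq s(1+1/k)\,.
\]
By \Cref{lem:q}, the expectation is at most $4s^2(r+m)e^{1/2}q(s)\leq14rs^2q(s)$.

\paragraph{Conclusion.}
Condition on all the pairs $(A_i,z_i)$. The system \eqref{eq:box} splits into one system for each column of $Y$. \Cref{lem:gordon} applies to each of them, with $N=nm$, provided that
\[
\sum_i(\tau_i^-)^2\leq\frac{s^2D}{100k^2r^2}\qquad\text{and}\qquad m\sum_i\E_g\big[\big((|g|-\tau_i^+/\kappa)^+\big)^2\big]\leq\frac D{100}\,.
\]
By \eqref{eq:margins}, the two left-hand sides have expectations at most $14nrs^2q(s)$ and $9nmq(s)\E[g^2e^{2|g|}]$. By Markov's inequality, both conditions hold outside an event of probability $Cr^5nq(s)/d$.

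If all margins are nonnegative, $Y=0$ solves \eqref{eq:box}. Some margin is negative with probability at most $9nq(s)$. In that case, when the two conditions hold, \eqref{eq:box} has no suitable solution with conditional probability at most $re^{-D/13}\leq Cr/d$. Adding these failure probabilities proves the theorem.\qed

\subsection{Proof of \texorpdfstring{\Cref{thm:upper}}{Theorem 2}}

Fix a frame $U$ with $t=\rho(U,U^\star)\geq s$, and let $s_i$ be the distance from $w_i^\star$ to $U$. By \Cref{hyp:heads}, $\frac1n\sum_is_i^2\geq\lambda t^2$. Also, $s_i^2\leq\dist_F^2(U,U^\star)=rt^2$. Hence at least a fraction $\lambda/(2kr)$ of the tasks satisfy $s_i^2\geq(1-\frac1{2k})\lambda t^2$. By \Cref{hyp:semi} and \Cref{lem:q,lem:one}, the expected number of tasks that reject $U$ is at least
\[
M=c\lambda nq(\sqrt\lambda s)/r^3\,.
\]
The hypothesis of the theorem ensures that $M\geq8$ and $n\geq rd$.

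We use the classical double sampling argument. Draw an independent copy of each task. Suppose that some frame at distance at least $s$ from $U^\star$ is admissible for all the original tasks. By Chebyshev's inequality, at least $M/2$ copies reject it with conditional probability at least $1/2$. Now exchange each task with its copy, independently with probability $1/2$. For a fixed pattern of rejections among the $2n$ tasks, the probability that no original and at least $M/2$ copies reject is at most $2^{-M/2}$.

It remains to count the patterns. A symmetric $m\times m$ matrix is positive semidefinite if and only if the $m$ elementary symmetric functions of its eigenvalues are nonnegative. By \eqref{eq:lmi}, the pattern is therefore determined by the signs of $2nm$ polynomials of degree at most $2m$ in the $rd$ entries of $U$. Warren's bound, in the form given by \citet{GJ}, states that $N$ polynomials of degree at most $\Delta$ in $l\leq N$ variables have at most $(8e\Delta N/l)^l$ sign patterns in $\{-,0,+\}^N$. We conclude that
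\[
\P(\cE_n>s)\leq2\,(32ern/d)^{rd}\,2^{-M/2}\leq e^{-rd}\,,
\]
if the constant in the theorem is large enough.\qed

\subsection{Proofs of \texorpdfstring{\Cref{cor:curve} and \Cref{prop:ball}}{Corollary 1 and Proposition 1}}

\begin{proof}[Proof of \Cref{cor:curve}]
Since $\lambda\geq1-1/r$, \Cref{lem:q} gives $q(\sqrt\lambda s)\geq\lambda^{k/4}q(s)\geq q(s)/2$. With $x=s/(1+s)$, \eqref{eq:q} reads
\[
q(s)=\frac{\Gamma(r/2)}{\Gamma(k/2)\Gamma(m/2)}\int_0^xu^{k/2-1}(1-u)^{m/2-1}du\,.
\]
For $m=1$ and $s\leq1$, this is within absolute constant factors of $r^{-1/2}(1+1/s)^{-(r-1)/2}$. The first item follows from \Cref{thm:lower,thm:upper}, with $s=\sqrt\eps$ and with $s=1$.

For the second item, Stirling's formula and Laplace's method show that, for $s<s_0$, $-\frac2r\ln q(s)$ tends to the left-hand side of \eqref{eq:ldp}. This function decreases strictly from $\infty$ to $0$ on $(0,s_0)$. For $s>s_0$, the law of large numbers gives $q(s)\to1$. So the probability in \Cref{thm:lower} tends to $1$ for every fixed $s<\min(1,s_\beta)$. The hypothesis of \Cref{thm:upper} eventually holds for every fixed $s\in(s_\beta,1]$, where we use $n\geq r^5d$ if $\beta=0$.
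\end{proof}

\begin{proof}[Proof of \Cref{prop:ball}]
Shrinking a head preserves admissibility, and the proof of \Cref{thm:lower} does not use $\lambda$. That theorem therefore still holds.

Let $w$ be any vector at distance $t>0$ from $U$. The matrix $UU^\top-ww^\top$ has at most $r$ positive eigenvalues, and they are at most $1$. Testing it on the component of $w$ orthogonal to $U$ shows that it has an eigenvalue at most $-t^2$. So $X(UU^\top-ww^\top)X^\top\preceq S'-t^2bb^\top$, where $S'$ is Wishart with $r$ degrees of freedom and independent of $b$. By \eqref{eq:wishart}, the rejection probability is at least $\tilde q(t^2)$. The function $\tilde q$ satisfies the scaling inequality with exponent $(k+1)/2$. The proof of \Cref{thm:upper} then applies with this bound in place of \Cref{lem:one}.

Finally, take $U_0=\bar sU^\star+sV$ as above, and $w\neq0$ in $U^\star$ with $\NRM w^2\leq1-\delta$. The two eigenvalues $\mu',-\mu$ of $U_0U_0^\top-ww^\top$ on the plane of $u$ and $w$ satisfy $\mu'-\mu=1-\NRM w^2$ and $\mu\mu'=\NRM w^2s^2$. Hence $\mu'\geq\delta$ and $\mu\leq s^2/\delta$, so that $X(U_0U_0^\top-ww^\top)X^\top\succeq\delta S'-(s^2/\delta)bb^\top$. Each task rejects $U_0$ with probability at most $\tilde q(s^2/\delta^2)$, and a union bound concludes.
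\end{proof}

\section{Proof of \texorpdfstring{\Cref{thm:sdp}}{Theorem 3}}

Choose coordinates in which $U^\star$ spans the first $r$ axes, and write $w_i^\star=(v_i,0)$ and $X_i=(G_i,H_i)$. Let $K=\sqrt{16r/\lambda}$ and $\tau=(C_1d/n)^{2/k}$, where $C_1$ is a large constant that depends on $r$ and $\lambda$. We may assume that $\tau\leq1$, since $\NRM{P-P^\star}_F\leq2\sqrt r$ always holds.

\paragraph{Selecting nearly tight constraints.}
By \Cref{hyp:semi}, we may suppose that independent fair coins decide which $X_i$ are drawn from $\gamma$. For such a task, $S_i=G_i(I_r-v_iv_i^\top)G_i^\top$ is Wishart with $r-1$ degrees of freedom, and it is independent of $y_i=G_iv_i$. Let $\alpha_i$ be a unit eigenvector for $\lambda_{\min}(S_i)$, and put
\[
t_i=\ip{\alpha_i}{y_i}\,,\qquad g_i=G_i^\top\alpha_i=t_iv_i+\zeta_i\,,\qquad h_i=H_i^\top\alpha_i\,.
\]
Then $\zeta_i\perp v_i$ and $\NRM{\zeta_i}^2=\lambda_{\min}(S_i)$. The variable $t_i\sim\cN(0,1)$ is independent of $S_i$, and $h_i\sim\cN(0,I_{d-r})$ is independent of $G_i$.

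Select the Gaussian tasks with $\lambda_{\min}(S_i)\leq\tau$ and $K\leq|t_i|\leq2K$. Tasks are selected independently and with the same probability $p$. By \Cref{lem:q}, $p\gtrsim F(\tau)\gtrsim\tau^{k/2}$, so we can make $np/d$ as large as we wish by increasing $C_1$. Let $N$ be the number of selected tasks. All sums below are over these tasks.

Bernstein's inequality, applied to $N$ and to each entry of $\sum v_iv_i^\top$, shows that $N\geq np/2$ and $\frac1N\sum v_iv_i^\top\succeq\frac\lambda{2r}I_r$ with probability at least $1-e^{-d}/2$. Since $g_ig_i^\top\succeq\frac12t_i^2v_iv_i^\top-\zeta_i\zeta_i^\top$, on this event
\begin{equation}\label{eq:g}
\frac1N\sum g_ig_i^\top\succeq\Big(\frac{K^2\lambda}{4r}-\tau\Big)I_r\succeq3I_r\,,\qquad\NRM{g_i}\leq3K\,.
\end{equation}

\paragraph{Concentration bounds.}
Condition on the coins and on the $G_i$, and put $\delta=1/(20K)$. For $C_1$ large enough, the following hold with probability at least $1-e^{-d}/2$, for all $Z\in\R^{(d-r)\times r}$:
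\begin{equation}\label{eq:conc}
\frac1N\sum h_ih_i^\top\preceq2I\,,\qquad\Big|\frac1N\sum h_i^\top Zg_i\Big|\leq\delta\NRM Z_F\,,\qquad\frac1N\sum|h_i^\top Zg_i|\geq10\delta\NRM Z_F\,.
\end{equation}
The first is the usual bound on a Gaussian sample covariance. For the other two, let $\NRM Z_F=1$. By \eqref{eq:g}, the last average has mean
\[
\sqrt{\frac2\pi}\,\frac1N\sum\NRM{Zg_i}\geq\sqrt{\frac2\pi}\,\frac1{3KN}\sum\NRM{Zg_i}^2\geq\frac{0.79}K>15\delta\,.
\]
We have $\E\NRM{\frac1N\sum h_ig_i^\top}_F\leq3K\sqrt{d/N}$. By symmetrization and contraction, the supremum over $Z$ of the deviation of either average from its mean has expectation at most $CK\sqrt{d/N}$. Both suprema are $3K/\sqrt N$-Lipschitz functions of $(h_i)$. Gaussian concentration then gives \eqref{eq:conc}, because $N/d$ is large.

\paragraph{Conclusion.}
Let $P$ solve \eqref{eq:sdp}, and write
\[
P-P^\star=\begin{pmatrix}-A_1&Z^\top\\Z&A_2\end{pmatrix}\,,\qquad A_1,A_2\succeq0\,,\qquad\Tr A_1=\Tr A_2=a\,.
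\]
Testing the $i$-th constraint on $\alpha_i$ and using $\NRM{g_i}^2\leq t_i^2+\tau$ gives
\begin{equation}\label{eq:tight}
g_i^\top A_1g_i\leq\tau+h_i^\top A_2h_i+2h_i^\top Zg_i\,.
\end{equation}
Averaging over the selected tasks yields $3a\leq\tau+2a+2\delta\NRM Z_F$, that is, $a\leq\tau+2\delta\NRM Z_F$. Inequality \eqref{eq:tight} also implies $2(h_i^\top Zg_i)^-\leq\tau+h_i^\top A_2h_i$. Since $|x|=x+2x^-$, a second average gives
\[
10\delta\NRM Z_F\leq\delta\NRM Z_F+\tau+2a\leq5\delta\NRM Z_F+3\tau\,.
\]
Hence $\NRM Z_F\leq12K\tau$ and $a\leq3\tau$. Finally, $\NRM{P-P^\star}_F\leq2a+2\NRM Z_F\lesssim\tau$.\qed

\section{Proofs of \texorpdfstring{\Cref{sec:minimax}}{Section 5}}

\subsection{A common family of hypotheses}\label{app:family}

For a frame $U$, let $\mathsf P_U$ be the law of $(X,XUv)$, where $X\sim\gamma$ and $v$ is independent and uniform on the unit sphere of $\R^r$. The first $m$ coordinates of $v$ form a vector $\zeta$, whose density $f_0(x)$ is proportional to $(1-\NRM x^2)^{k/2-1}$ on the open unit ball. Under $\mathsf P_U$, the density of $y$ given $X$ is therefore $f(y|XU)$, where
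\begin{equation}\label{eq:density}
f(y|A)=\det(AA^\top)^{-1/2}f_0\big((AA^\top)^{-1/2}y\big)\,.
\end{equation}

Let $D=\lfloor d/r\rfloor-1\geq3$, and identify the first $(D+1)r$ coordinates of $\R^d$ with $\R^{D+1}\otimes\R^r$. Choose $M\geq\max(6,e^{cD})$ unit vectors $z\in\R^D$ with pairwise inner products at most $1/2$. For $s\leq1/2$, set
\[
U_0=(1,0)\otimes I_r\,,\qquad V_z=(0,z)\otimes I_r\,,\qquad U_z=\bar sU_0+sV_z\,.
\]
For $z\neq z'$ we have $\rho^2(U_z,U_{z'})=1-(\bar s^2+s^2\ip z{z'})^2\geq s^2/2$.

Suppose that, under hypothesis $z$, the tasks are i.i.d., with heads uniform on the unit sphere of $U_z$ and data of law $\Pi_z$. Suppose also that $n\max_z\KL(\Pi_z\Vert\mathsf Q)\leq\frac1{10}\ln M$ for some law $\mathsf Q$. By Fano's inequality, any estimator has error at least $s/3$ with average probability at least $0.9-\ln2/\ln6>1/2$. The heads violate \Cref{hyp:heads} with probability at most $0.1$. After conditioning on the heads, some instance thus has failure probability above $1/4$. Since $\ln M\gtrsim d$, there is $c_r>0$ such that
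\begin{equation}\label{eq:fano}
\max_z\KL(\Pi_z\Vert\mathsf Q)\leq c_r\,d/n\quad\Longrightarrow\quad\text{the minimax error is at least }s/3\,.
\end{equation}

We use the following reference law. Write $G=XU_0$, $\Gamma=XV_z$ and $A=XU_z=\bar sG+s\Gamma$. Let $\mathsf Q$ be the law of $(X,\bar sGv+s\xi)$, where $X\sim\gamma$, $v$ is uniform and $\xi\sim\cN(0,I_m)$, all independent. It does not depend on $z$. The vector $\Gamma v$ is standard Gaussian and independent of $(G,v)$. Hence $(G,y)$ has the same law under $\mathsf P_{U_z}$ and under $\mathsf Q$. Under $\mathsf Q$, the density of $y$ given $X$ is
\[
\bar f(y|G)=\E_{\Gamma'}f(y|\bar sG+s\Gamma')\,,
\]
where $\Gamma'$ is an independent standard Gaussian matrix.

Finally, let $\sigma(\cdot)$ denote the $m$-th singular value. By \eqref{eq:wishart}, $\sigma(G)^{-2}\leq\Tr(GG^\top)^{-1}$ is at most a sum of $m$ inverse $\chi^2_{k+1}$ variables. Thus
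\begin{equation}\label{eq:sigma}
\E[\sigma(G)^{-t}]=\E[\sigma(A)^{-t}]<\infty\qquad\text{for }0\leq t<k+1\,.
\end{equation}

\subsection{Proof of the lower bounds in \texorpdfstring{\Cref{thm:gauss}}{Theorem 4}}

Let $\omega(\delta)$ be $\delta^{k/2}$ if $k\leq3$, $\delta^2\ln(e+1/\delta)$ if $k=4$, and $\delta^2$ if $k\geq5$. Write $\mathsf h$ for differential entropy.

\begin{lemma}\label{lem:entropy}
For all $\delta>0$, $\mathsf h(\zeta+\delta\xi)-\mathsf h(\zeta)\lesssim\omega(\delta)$.
\end{lemma}

\begin{proof}
Let $J(\varphi)=4\int\NRM{\nabla\sqrt\varphi}^2$ be the Fisher information of a nonnegative integrable function $\varphi$. It is convex and homogeneous of degree one. It is therefore subadditive, and it does not increase under convolution with a probability density. Let $\phi_u$ be the density of $u\xi$. The integrated form of de Bruijn's identity \citep[see][]{Barron} reads
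\[
\mathsf h(\zeta+\delta\xi)-\mathsf h(\zeta)=\int_0^\delta u\,J(f_0*\phi_u)\,du\,.
\]
For $u\leq1$, let $\chi(x)=\min\big(1,(1-\NRM x^2-u)^+/u\big)$, and split $f_0$ into $f_0\chi^2$ and $f_0(1-\chi^2)$. The first part vanishes where $1-\NRM x^2\leq u$. Elsewhere, $\NRM{\nabla(\chi\sqrt{f_0})}^2\lesssim(1-\NRM x^2)^{k/2-3}$. The second part has mass $\lesssim u^{k/2}$, and $J(\phi_u)=m/u^2$. Hence
\[
J(f_0*\phi_u)\lesssim1+\int_u^1t^{k/2-3}dt+u^{k/2-2}\,.
\]
For $u>1$ we use $J(f_0*\phi_u)\leq m/u^2$. Integrating over $u$ gives the result.
\end{proof}

Since $(G,y)$ has the same law under both measures,
\[
\KL(\mathsf P_{U_z}\Vert\mathsf Q)=\E\ln f(y|A)-\E\ln\bar f(y|G)=\mathsf h(y|G)-\mathsf h(y|A)\,.
\]
The matrices $A$ and $G$ have the same law. The log-determinants therefore cancel when we normalize $y$ by $(GG^\top)^{-1/2}$ in the first term and by $(AA^\top)^{-1/2}$ in the second. This gives
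\[
\KL(\mathsf P_{U_z}\Vert\mathsf Q)=\E_G\,\mathsf h\big(\bar s\zeta+s(GG^\top)^{-1/2}\xi\big)-\mathsf h(\zeta)\leq\E_G\,\mathsf h\Big(\zeta+\frac s{\bar s\sigma(G)}\xi\Big)-\mathsf h(\zeta)\,.
\]
The inequality holds because dividing by $\bar s\leq1$ and adding independent Gaussian noise can only increase entropy. We have $\omega(ts)\leq\max(1,t)^{k/2}\omega(s)$ for all $t>0$. By \Cref{lem:entropy} and \eqref{eq:sigma}, it follows that $\KL(\mathsf P_{U_z}\Vert\mathsf Q)\lesssim\omega(s)$. The three lower bounds follow from \eqref{eq:fano}, with $\Pi_z=\mathsf P_{U_z}$ and $\omega(s)$ equal to a small multiple of $d/n$.\qed

\subsection{Proof of the upper bounds in \texorpdfstring{\Cref{thm:gauss}}{Theorem 4}}

The case $k\leq3$ follows from \Cref{thm:sdp}. In this subsection, $\eps=\sqrt{d/n}$ is small, and the constants in $\cO(\cdot)$ depend on $r$ and $\lambda$.

\paragraph{The case $k\geq5$.}
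We use the moment estimator of \citet{TJJ} with a bounded weight. The first sample of task $i$ satisfies
\[
\E\big[\one_{|y_{i1}|>1}\,x_{i1}x_{i1}^\top\big]=a_0I_d+a_1w_i^\star w_i^{\star\top}\,,
\]
where $a_0=\P(|g|>1)$ and $a_1=\E[(g^2-1)\one_{|g|>1}]>0$ for $g\sim\cN(0,1)$. Average over the tasks, subtract $a_0I_d$ and divide by $a_1$. This gives an estimate $\hat\Sigma$ of $\Sigma=\frac1n\sum_iw_i^\star w_i^{\star\top}$. The vectors involved are independent and sub-Gaussian, so $\NRM{\hat\Sigma-\Sigma}_\op\lesssim\eps$ with probability at least $0.95$. By the Davis--Kahan theorem, the top $r$ eigenvectors of $\hat\Sigma$ are within distance $\cO(\eps)$ of $U^\star$. This argument is valid for every $k$.

\paragraph{The case $k=4$.}
We apply one correction step to the previous estimator. Split the tasks into two groups by fair coins. With probability at least $0.95$, each group has at least $n/3$ tasks, and the second moment matrix of its heads is within $\cO(n^{-1/2})$ of $\Sigma$. Compute $\hat\Sigma$ from the first group. Let $U_1$ be the frame of its top $r$ eigenvectors, and let $U_\perp$ be an orthonormal basis of the complement. With probability at least $0.9$ overall, we can write
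\[
w_i^\star=U_1v_i+U_\perp Zv_i\quad\text{for all }i\,,\qquad\NRM Z_F\lesssim\eps\,.
\]
On the same event, the average $\Lambda$ of $v_iv_i^\top$ over the second group satisfies $\Lambda\succeq\frac\lambda{2r}I_r$, and $\hat\Lambda=U_1^\top\hat\Sigma U_1=\Lambda+\cO(\eps)$. We condition on the split and on the first group, and we estimate $Z$.

Consider a task of the second group, and drop its index. Write $G=XU_1$, $H=XU_\perp$ and $z=Zv$, so that $y=Gv+Hz$. Define
\[
b=G^\top(GG^\top)^{-1}y\,,\qquad\tau=\eps^{1/6}\,,\qquad\varphi(t)=\big((1-t)^2+\tau^2\big)^{-1/2}\,.
\]
Let $E$ be the event $I_m\preceq GG^\top\preceq2I_m$, and let
\[
\Psi=\one_E\,\varphi(\NRM b^2)\,H^\top y\,b^\top\in\R^{(d-r)\times r}\,.
\]
Since $b$ is linear in $y$, Gaussian integration by parts in $H$ gives
\[
\E\Psi=z\,\E\big[\one_E\,\psi(\NRM b^2)\,b^\top\big]\,,\qquad\psi(t)=(m+1)\varphi(t)+2t\varphi'(t)\,.
\]

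Let $b_0$ be the projection of $v/\NRM v$ on the row space of $G$. It is independent of $E$, and its law is invariant under the orthogonal maps that fix $v$. Because $k=4$, the variable $T=\NRM{b_0}^2$ has a density proportional to $t^{m/2-1}(1-t)$ on $[0,1]$. Also, $\varphi'(t)=(1-t)\varphi(t)^3$. Therefore
\[
\E\big[\one_E\,\psi(T)\,b_0\big]=\kappa\,\frac v{\NRM v}\,,\qquad\kappa=\P(E)\,\E[T\psi(T)]\asymp\ln\frac1\tau\,,\qquad\E[\varphi(T)^2]\lesssim\ln\frac1\tau\,.
\]
The number $\kappa$ is known and is the same for all tasks.

Write $Hz=\NRM zh$, where $h\sim\cN(0,I_m)$ is the image under $H$ of a unit vector. Since $\NRM v^2+\NRM z^2=1$, we have $\NRM{b-b_0}\lesssim\eps(1+\NRM h)$ on $E$. For $j\leq2$, the $j$-th derivative of $\varphi$ is $\cO(\tau^{-1-j})$ everywhere and $\cO(t^{-1-j})$ for $t\geq2$. The maps $b\mapsto\psi(\NRM b^2)b$ and $b\mapsto\NRM b^4\varphi(\NRM b^2)^2$ are thus $\cO(\tau^{-3})$-Lipschitz on $\R^r$. Since $\eps/\tau^3=\sqrt\eps$, the first map gives
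\[
\NRM{\E\Psi-\kappa Zvv^\top}_F\lesssim\eps^{3/2}\,.
\]
Next, $\E[\NRM{H^\top y}^2\mid G,h]\leq(d+\NRM h^2)\NRM y^2$, and $\NRM y^2\leq2\NRM b^2$ on $E$. The second map then gives
\[
\E\NRM\Psi_F^2\leq2\,\E\big[\one_E(d+\NRM h^2)\NRM b^4\varphi(\NRM b^2)^2\big]\lesssim d\big(\E[\varphi(T)^2]+\sqrt\eps\big)\lesssim d\kappa\,.
\]

Let $\bar\Psi$ be the average of $\Psi$ over the second group. By Chebyshev's inequality, $\NRM{\bar\Psi-\kappa Z\Lambda}_F\lesssim\eps\sqrt\kappa$ with probability at least $0.9$. Then $\hat Z=\bar\Psi\hat\Lambda^{-1}/\kappa$ satisfies
\[
\NRM{\hat Z-Z}_F\lesssim\frac\eps{\sqrt\kappa}+\eps^2\lesssim\sqrt{\frac d{n\ln(n/d)}}\,.
\]
The distance from the span of $U_1+U_\perp\hat Z$ to $U^\star$ is at most $\NRM{\hat Z-Z}_F$. The total failure probability is below $1/4$.\qed

\subsection{Proof of \texorpdfstring{\Cref{thm:semi}}{Theorem 5}}

For an orthogonal $r\times r$ matrix $R$, let $O_R$ act as $I_{D+1}\otimes R$ on the first $(D+1)r$ coordinates and as the identity on the others. All frames used below have the form $U=e\otimes I_r$ for a unit vector $e$, so that $O_RU=UR$. Call a function of $(X,y)$ \emph{invariant} if it is unchanged by $X\mapsto XO_R$, for every $R$. The densities $f(y|XU)$ and $\bar f(y|XU_0)$ are invariant. The next lemma turns a reweighting of the data into a legitimate choice of input laws.

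\begin{lemma}\label{lem:realize}
Let $\pi\geq1/2$ be an invariant function with $\int\pi\,d\mathsf P_U=1$. For each unit vector $v\in\R^r$, the measure $\pi(X,XUv)\gamma(dX)$ is a probability law that satisfies \Cref{hyp:semi}. If $v$ is uniform, the head is $Uv$ and the inputs have this law, then the data have law $\pi\mathsf P_U$.
\end{lemma}

\begin{proof}
The substitution $X\mapsto XO_R$ shows that the mass $\int\pi(X,XUv)\gamma(dX)$ is the same for $v$ and $Rv$. It is thus independent of $v$. Its average over $v$ is $1$, so it equals $1$. The measure dominates $\gamma/2$ because $\pi\geq1/2$. The last claim follows from the definition of $\mathsf P_U$.
\end{proof}

\paragraph{First item.}
Take $U=e_1\otimes I_r$ and $U'=(\bar se_1+se_2)\otimes I_r$, so that $\rho(U,U')=s$. Write $f=f(y|XU)$ and $f'=f(y|XU')$. By symmetry and \Cref{lem:one},
\[
p=\mathsf P_{U'}(f=0)=\mathsf P_U(f'=0)\leq q(s)\,.
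\]
Apply \Cref{lem:realize} to $U$ with
\[
\pi=\frac{1+p}2+\frac{f'}{2f}\,\one_{f>0}\,,
\]
and symmetrically to $U'$. On the set $\{f>0,f'>0\}$, both resulting laws dominate $\frac12(\mathsf P_U+\mathsf P_{U'})$, which gives this set mass $1-p$. Their total variation distance is thus at most $p$, and at most $np\leq1/10$ for $n$ tasks. Any estimator therefore has error at least $s/2$ with average probability at least $0.45$. Subtracting the probability $0.1$ that \Cref{hyp:heads} fails leaves more than $1/4$.

Now let $m=1$. We check that, given $v$, the input $x$ is sub-Gaussian with an absolute constant. By symmetry it suffices to consider hypothesis $U$. Let $g,h\in\R^r$ be the first two blocks of $x$. The other coordinates are standard Gaussian and independent of $(g,h)$. By invariance, the law of $(\NRM g,\NRM h,\ip gv,\ip hv)$ does not depend on $v$, so we may compute it with $v$ uniform. The marginal laws of $x$ and of $y$ are then at most $\frac32$ times standard Gaussian laws.

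Given $v$, the components of $g$ and of $h$ orthogonal to $v$ are each rotation invariant in dimension $r-1$. Their norms have tails at most $\frac32$ times those of $\chi_r$, so these components are sub-Gaussian. The same holds for $\ip gv=y$. Finally, given $(x,y)$, the vector $v$ is uniform on $\{\NRM v=1,\ \ip gv=y\}$. Hence $|\ip hv|$ is stochastically dominated by $|\ip hg|/\NRM g+\NRM h\,|\vartheta_1|$, where $\vartheta$ is an independent uniform unit vector of $\R^{r-1}$. Both terms are sub-Gaussian with absolute constants.

\paragraph{Second item.}
The upper bound is \Cref{thm:sdp}. For $k\leq3$, the lower bound follows from \Cref{thm:gauss}. Let $k\geq4$. We use the notation of \Cref{app:family}, and we write $\ell=f(y|A)/\bar f(y|G)$ for the density of $\mathsf P_{U_z}$ with respect to $\mathsf Q$.

\begin{lemma}\label{lem:ratio}
We have $\mathsf Q(\ell=0)\lesssim s^{k/2}$ and $\E_{\mathsf P_{U_z}}[\one_{\ell>2}\ln\ell]\lesssim s^{k/2}$.
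\end{lemma}

\begin{proof}
Under $\mathsf Q$, append $\xi$ to $X$ as an extra column. The label is then produced by the unit head $(\bar sU_0v,s)\in\R^{d+1}$, which is at distance $\sqrt{1-\bar s^4}\leq\sqrt2s$ from $U_z$. By \Cref{lem:one}, $\mathsf Q(\ell=0)\leq q(\sqrt2s)\lesssim s^{k/2}$.

Under $\mathsf P_{U_z}$, the variable $u=1-y^\top(AA^\top)^{-1}y$ has law ${\rm Beta}(k/2,m/2)$ and is independent of $X$. Let $\sigma=\sigma(A)$ and $A'=A+s(\Gamma'-\Gamma)$, so that $\bar f(y|G)=\E_{\Gamma'}f(y|A')$. If $\NRM{A'-A}_\op\leq\delta\sigma$ with $\delta<1$, then
\[
(1-\delta)^2AA^\top\preceq A'A'^\top\preceq(1+\delta)^2AA^\top\,.
\]
By \eqref{eq:density}, there is $c_r'>0$ such that $\delta\leq c_r'u$ implies $f(y|A')\geq\frac34f(y|A)$. Moreover, $\NRM{\Gamma'}_F\leq2r$ with probability at least $3/4$. Hence $\ell\leq16/9$ whenever $s(\NRM\Gamma_F+2r)\leq c_r'u\sigma$, and so
\begin{equation}\label{eq:layer}
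\mathsf P_{U_z}(\ell>2\mid X)\lesssim\big(s(1+\NRM\Gamma_F)/\sigma\big)^{k/2}\,.
\end{equation}

We also need a bound on $\ell$ that holds for all $y$. Suppose that $\Gamma'$ lies in the Frobenius unit ball around $\Gamma+A/\sigma$. Then $A'=(1+s/\sigma)A+s\Delta$ with $\NRM\Delta_\op\leq1$, and therefore
\[
AA^\top\preceq A'A'^\top\preceq(1+2s/\sigma)^2AA^\top\,.
\]
Since $f_0$ is radially nonincreasing, $f(y|A')\geq(1+2s/\sigma)^{-m}f(y|A)$. The ball has Gaussian measure $\gtrsim\exp(-\NRM{\Gamma+A/\sigma}_F^2/2)$. It follows that
\[
\ln\ell\lesssim1+\NRM\Gamma_F^2+(1+\NRM A_F^2)/\sigma^2\,.
\]
Multiply this bound by \eqref{eq:layer} and take expectations. The largest power of $1/\sigma$ is $k/2+2<k+1$, and each of $A$ and $\Gamma$ is standard Gaussian. H\"older's inequality and \eqref{eq:sigma} conclude the proof.
\end{proof}

Let $s$ be small enough that $\mathsf Q(\ell=0)\leq1/2$, and define
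\[
\Pi_z=\max\big(\ell/2,\ a\one_{\ell>0}\big)\,\mathsf Q\,.
\]
The mass of this measure is continuous in $a$, equals $1/2$ at $a=0$, and is at least $a\mathsf Q(\ell>0)$. We can thus choose $a\leq1/\mathsf Q(\ell>0)$ so that $\Pi_z$ is a probability. Its density with respect to $\mathsf P_{U_z}$ is $\max(1/2,a/\ell)$, which is invariant. By \Cref{lem:realize}, $\Pi_z$ is the law of a task with a uniform head and semi-random inputs.

On the set where $\ell/2>\max(1,a)$, we have $\Pi_z=\frac12\mathsf P_{U_z}$. Elsewhere, $d\Pi_z/d\mathsf Q\leq\max(1,a)$. By \Cref{lem:ratio},
\[
\KL(\Pi_z\Vert\mathsf Q)\leq\ln\frac1{\mathsf Q(\ell>0)}+\frac12\,\E_{\mathsf P_{U_z}}[\one_{\ell>2}\ln\ell]\lesssim s^{k/2}\,.
\]
The lower bound follows from \eqref{eq:fano}, with $s$ equal to a small multiple of $(d/n)^{2/k}$.\qed

\end{document}
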